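# The Optimal Error Term for Points-Polynomials Incidences over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far Tamo's bound on incidences between a set $P$ of points and a set $L$ of polynomials of degree less than $k$ can be improved. For fixed $k\ge2$ and $\varepsilon>0$, we show that over every finite field, of order $Q$, the number of incidences is at most
$$(k-1+\varepsilon)\,|L||P|/Q+O\big(|P|^{1/k}(Q|L|)^{1-1/k}\big).$$
We then give constructions showing that this is optimal among bounds valid over all finite fields. Subfield examples attain the error term exactly, and with this error term the constant $k-1$ cannot be lowered. For $k\geq3$ the error term has smaller order than Tamo's once $|L|$ exceeds $Q^{k-1}|P|^{1-k/2}$. The proof is an interpolation argument on a hypersurface defined by the Frobenius map, and it works in every characteristic. As an application, Reed-Solomon (RS) codes of fixed dimension are average-radius list-recoverable beyond the Johnson bound, down to a sharp agreement threshold.

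## 1 Introduction

Incidence theorems bound how often the members of two geometric families can meet. Over a finite field such a bound usually has a main term, which reflects the count for random families, and an error term. This paper determines the best error term for graphs of polynomials of bounded degree.

Let $\mathbb F$ be a field of order $Q$, and let $\mathbb F^k[x]$ be the space of polynomials of degree less than $k$. For $L\subseteq\mathbb F^k[x]$ and $P\subseteq\mathbb F^2$, let $I(L,P)$ count the pairs $(f,(\alpha,\beta))\in L\times P$ with $f(\alpha)=\beta$. For lines, Vinh [Vin11] obtained the error term $\sqrt{|L||P|Q}$. Tamo extended this to all degrees.

**Theorem 1.1** ([Tam23]). *For all $L\subseteq\mathbb F^k[x]$ and $P\subseteq \mathbb F^2$,*
$$\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\le\sqrt{|L||P|(Q+|L|k)}.$$

This allows each polynomial about $\sqrt{k|P|}$ excess points, however many polynomials there are. A second spectral estimate has error term $Q^{(k-1)/2}\sqrt{|L||P|}$. It is due to Arala and Chow [AC24], is implicit in [MMNV25], and was generalized by Shangguan, Yang and Zhang [SYZ25]. More recently, Lewko [Lew26] and Miao and Xie [MX26] proved Szemerédi-Trotter bounds in positive characteristic, from which Makhul and Warren [MW26] derived bounds for curves. Their main term is $|L||P|/\operatorname{char}\mathbb F$, so they say little when the characteristic is small.

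We prove the following bound. For $k=2$ it is Vinh's upper bound, up to constants.

**Theorem 1.2.** *For every $k\ge2$ and $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that, for every finite field $\mathbb F$ and all $L\subseteq\mathbb F^k[x]$ and $P\subseteq\mathbb F^2$,*
$$I(L,P)\le(k-1+\varepsilon)\frac{|L||P|}{Q}+C\,\mathcal E(L,P),\qquad\text{where }\ \mathcal E(L,P):=|P|^{1/k}(Q|L|)^{1-1/k}.$$

The next theorem shows that the improvement stops here.

**Theorem 1.3.** *Let $k\ge2$.*

*(a) Let $\mathbb F_q$ be a subfield of $\mathbb F$, let $1\le h\le q$ be an integer, and let $r=q$. If $k=2$, or if $k=3$ and $Q$ is even, $r$ may instead be any power of $q$ with $r\le Q$. Then there are sets with $|P|=hrQ/q$ and $|L|=hQ^k/(qr^{k-1})$ such that every $f\in L$ passes through $r$ points of $P$, and*
$$I(L,P)=\mathcal E(L,P)=\frac qh\cdot\frac{|L||P|}{Q}.$$

*(b) If $k-1$ divides $Q-1$, there are nonempty sets with*
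$$I(L,P)=(k-1)\frac{|L||P|}{Q}\qquad\text{and}\qquad\mathcal E(L,P)\le2Q^{-1/k}I(L,P).$$

**Corollary 1.4.** *Fix $k\geq 2$. Suppose that $I(L,P)\le C\big(|L||P|/Q+Q^{c_1}|P|^{c_2}|L|^{c_3}\big)$ holds for all finite fields and all $L,P$. Then $Q^{c_1}|P|^{c_2}|L|^{c_3}\ge\mathcal E(L,P)$ whenever $|P|\ge Q$, $|L|\ge|P|/Q$ and $\mathcal E(L,P)\ge|L||P|/Q$.*

For instance, take $k=3$ and $|L|=|P|=Q^{3/2}$. Theorem 1.1 gives $O(Q^{9/4})$ incidences and Theorem 1.2 gives $O(Q^{13/6})$. Theorem 1.3(a) attains $Q^{13/6}$ whenever $Q$ is a power of $64$.

In general, $\mathcal E(L,P)<|L|\sqrt{|P|}$ exactly when $|L|>Q^{k-1}|P|^{1-k/2}$. For $|P|\geq Q$, the term $\mathcal E(L,P)$ never exceeds $Q^{(k-1)/2}\sqrt{|L||P|}$. The optimality concerns bounds that hold over all finite fields. We do not claim it for each individual field, such as a prime field.

Theorem 1.2 comes from a sharp tail estimate. Call $f$ *$r$-rich* if its graph contains at least $r$ points of $P$. Put $\mu=|P|/Q$, which is the average number of points of $P$ on a polynomial.

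**Theorem 1.5.** *Let $k\ge2$ and $\varepsilon>0$. Over every finite field, if $r\ge(k-1+\varepsilon)\mu>0$, then the fraction of $r$-rich polynomials in $\mathbb F^k[x]$ is at most $C(k,\varepsilon)\,\mu/r^k$. Conversely, for all real $r\ge\mu\ge1$ there are a finite field and a set of at most $\mu Q$ points for which this fraction is at least $2^{-k-1}\mu/r^k$.*

The values of a random polynomial are $k$-wise independent. For $r\ge2\mu\ge2$, the moment method (see [SSS95]) therefore gives $O_k(\mu^{\lceil k/2\rceil}/r^k)$. Above its threshold, Theorem 1.5 lowers the exponent $\lceil k/2\rceil$ to $1$.

To prove the upper bound, we interpolate with the unknown coefficients of $f$ as extra variables. This follows the slope variable of [Lew26] and the hidden derivatives of [BCPZZ26]. Those arguments go on to use derivatives in a way that needs large characteristic. We work instead inside a hypersurface defined by the Frobenius map, in the spirit of Stöhr and Voloch [SV86]. The main new step is Proposition 3.1. It shows that no subvariety of this hypersurface of dimension at least two can concentrate above $P$, so the interpolation can be repeated until only curves remain.

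The constructions are elementary. They are related to the trace and power constructions of [GR06, BKR10], and what is new is that they are extremal.

**Application to Reed-Solomon codes.** Theorem 1.1 was used in [Tam23] for average-radius list-decoding up to the Johnson radius. For list-recovery of an $[n,k]$ RS code with input lists of size $\ell$, it needs agreement about $\sqrt{k\ell/n}$. For fixed $k$, we lower this to $(k-1+\varepsilon)\ell/Q$ in every characteristic (Corollary 5.2). We also show that cubic polynomial hashing gives constant expected time for linear probing at any fixed load below $1/2$ (Corollary 5.3). Our constants depend on $k$, so we obtain nothing new for codes of constant rate.

**Organization.** Section 2 sets up the hypersurface and collects facts on Hilbert functions. Section 3 bounds the fibers of its subvarieties, and Section 4 uses this to count rich polynomials. Section 5 proves the results stated above and gives the applications.

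## 2 Preliminaries and Notations

Put $d=k-1$. Let $\mathbb K\supset\mathbb F$ be an algebraically closed field of infinite transcendence degree. Varieties are reduced, irreducible and defined over $\mathbb K$. An object is *generic* if its coefficients are algebraically independent over a finitely generated field of definition of everything chosen before it.

**The Frobenius Hypersurface.** Give $\mathbb A^{k+1}$ the coordinates $(x,y,g_1,\dots,g_d)$, and write $g(t)=g_1t+\dots+g_dt^d$. Let $\Gamma$ be the zero set of
$$G=y^Q-y-g(x^Q)+g(x).$$
For $f=f_0+\dots+f_dx^d\in\mathbb F^k[x]$, the curve
$$C_f=\{(x,f(x),f_1,\dots,f_d):x\in\mathbb K\}$$
lies in $\Gamma$, because $f(x)^Q=f(x^Q)$.

Let $Y\subseteq\Gamma$ be a variety of dimension $j+1$ on which $x$ is nonconstant. For $p\in\mathbb F^2$, put $Y_p=\{g\in\mathbb A^d:(p,g)\in Y\}$. If $\alpha\in\mathbb F$, the equation $G=0$ shows that $Y\cap\{x=\alpha\}$ is the disjoint union of the sets $\{(\alpha,\beta)\}\times Y_{(\alpha,\beta)}$ with $\beta\in\mathbb F$. Hence each $Y_p$ is empty or has pure dimension $j$. Let $\delta_p(Y)$ be the sum of the degrees of its components.

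**Degrees.** Let $\overline Y$ be the closure of a variety $Y$ in $\mathbb P^1\times\mathbb P^1\times\mathbb P^d$. Let $\xi,\eta,\zeta$ be the hyperplane classes of the three factors.

Suppose that $i_1,i_2\in\{0,1\}$ and $i_1+i_2+i_3=\dim Y$. Let $c$ be the list consisting of $x$ if $i_1=1$, of $y$ if $i_2=1$, and of $i_3$ generic linear forms in $g$. Intersecting with a generic level set of $c$, whose closure misses $\overline Y\setminus Y$, gives
$$\xi^{i_1}\eta^{i_2}\zeta^{i_3}\cdot\overline Y=[\mathbb K(Y):\mathbb K(c)].\tag{1}$$
Here an infinite degree is read as $0$. For $\dim Y=j+1$ we write
$$a(Y)=\zeta^{j+1}\cdot\overline Y,\qquad b(Y)=\xi\zeta^j\cdot\overline Y.$$
If $Y\subseteq\Gamma$ and $x$ is nonconstant on $Y$, then $b(Y)\ge1$, since $y$ is algebraic over $\mathbb K(x,g)$.

**Hilbert Functions.** We use Chardin's bound [Cha89] (see also [Som97]): if $Z$ is a reduced algebraic set of pure dimension $j$ and degree $\delta$ in an affine space, then
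$$\dim\{S|_Z:\deg S\le E\}\le\delta\binom{E+j}{j}.\tag{2}$$
It holds in every characteristic, by induction on $j$ using generic hyperplane sections of the projective closure.

Fix an integer $N\ge1$. For an integer $T\geq1$, let $R_T$ be the space of polynomials of degree at most $TQ$ in $x$, at most $TQ$ in $y$, and of total degree at most $TN$ in $g$. Note that $G\in R_d$. For a variety $Y\subseteq\mathbb A^{k+1}$, put
$$H_Y(T)=\dim R_T|_Y,\qquad\deg_NY=(Q\xi+Q\eta+N\zeta)^{\dim Y}\cdot\overline Y.$$
These are the Hilbert function and the degree in the Segre-Veronese embedding given by $R_1$. If $S\in R_T$ does not vanish on $Y$, then by Bézout's theorem the components of $Y\cap\{S=0\}$ have total $\deg_N$ at most $T\deg_NY$.

The next two lemmas are weighted versions of known facts. The first is in the style of Chardin and Philippon [CP99], and the second in the style of Nie and Wang [NW15] and Walsh [Wal20]. We include proofs.

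**Lemma 2.1.** *Let $Y$ be a component of the zero set of a subset of $R_T$, and let $c\subset R_1$ be a transcendence basis of $\mathbb K(Y)$. Then $\mathbb K(Y)$ has a basis over $\mathbb K(c)$ consisting of monomials in $R_{(k+1)T}$.*

*Proof.* The variety $Y$ is a component of the zero set of $k+1-\dim Y$ generic linear combinations of the given polynomials. Add the equations $c_i=\lambda_i$, where the $\lambda_i$ are new indeterminates. We obtain a system $F_1,\dots,F_{k+1}\in R_T$ with coefficients in $\mathbb K(\lambda)$, which has an isolated closed point with residue field $\mathbb K(Y)$.

Extend scalars to the algebraic closure of $\mathbb K(\lambda)$. Let $\mathcal A$ be the product of the local rings of the system at the points above this closed point. It suffices to show that $R_{(k+1)T}$ maps onto the Artinian ring $\mathcal A$.

Write $X=(x,y,g)$. Divided differences give
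$$F_i(X)-F_i(X')=\sum_lB_{il}(X,X')(X_l-X_l'),$$
where each $B_{il}$ lies in $R_T$ as a polynomial in $X$. Put $\Delta=\det(B_{il})$. By Cramer's rule, $(X_l-X'_l)\Delta=0$ in $\mathcal A\otimes\mathcal A$ for every $l$. Hence
$$J=\{(1\otimes\phi)\Delta:\phi\text{ a linear functional on }\mathcal A\}$$
is an ideal of $\mathcal A$. It lies in the image of $R_{(k+1)T}$.

At each point $z$ of $\mathcal A$ we have $F_i(X')=\sum_lB_{il}(z,X')(X'_l-z_l)$. Wiebe's theorem [Wie69] states that the determinant of such a transition matrix generates the socle of the local complete intersection $\mathcal A_z$. In particular, $\Delta(z,X')\ne0$ in $\mathcal A_z$. So $J$ lies in no maximal ideal, and $J=\mathcal A$. ∎

**Lemma 2.2.** *There is $C_0=C_0(k)$ with the following property. Let $Y$ be a variety, and let $Z\supseteq Y$ be a component of the zero set of $\{S\in R_T:S|_Y=0\}$. Then*
$$T^{\dim Z}\deg_NZ\le C_0\,T^{\dim Y}\deg_NY.$$

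*Proof.* The same elements of $R_T$ vanish on $Y$ and on $Z$. So (2) gives
$$H_Z(T)=H_Y(T)\le(2T)^{\dim Y}\deg_NY.$$

Let $e=\dim Z$. Expanding $\deg_NZ$, we find a number $m$ of the form (1) with $Q^{i_1+i_2}N^{i_3}m\ge3^{-e}\deg_NZ$. Multiply the $m$ basis elements of Lemma 2.1 by the monomials in $c$ that lie in $R_T$. The products are linearly independent on $Z$, so
$$H_Z((k+2)T)\ge m(TQ)^{i_1+i_2}\frac{(TN)^{i_3}}{i_3!}\ge\frac{T^e\deg_NZ}{3^e\,e!}.$$

It remains to compare $H_Z((k+2)T)$ with $H_Z(T)$. Give $x$ and $y$ weight $1/Q$ and each $g_l$ weight $1/N$, and take a monomial order refining the weight. The standard monomials of $Z$ are closed under taking divisors. Divide all exponents by $3(k+2)$ and round down. This sends standard monomials of weight at most $3(k+2)T$ to standard monomials of weight at most $T$, and the fibers have size at most $(3k+6)^{k+1}$. Hence $H_Z((k+2)T)\le(3k+6)^{k+1}H_Z(T)$, and the lemma follows. ∎

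## 3 Fibers of Subvarieties of the Frobenius Hypersurface

In this section we prove that the fibers above $P$ are, on the whole, at most about $d$ times as large as $b(Y)/Q$, up to an error controlled by $a(Y)$ and $b(Y)$.

**Proposition 3.1.** *Let $Y\subseteq\Gamma$ be a variety of dimension at least $2$ on which $x$ is nonconstant. Let $P\subseteq\mathbb F^2$, $\mu=|P|/Q$ and $0<\gamma\le1$. Then*
$$\sum_{p\in P}\delta_p(Y)\le\Big((d+\gamma)\mu+\frac d\gamma\Big)b(Y)+\frac2\gamma\,a(Y).$$

We first reduce to surfaces. Suppose that $\dim Y\ge3$. Cut $Y$ by a generic affine hyperplane in the variables $g$, and let $Y_i$ be the components of the section. Then $\sum a(Y_i)\le a(Y)$ and $\sum b(Y_i)\le b(Y)$.

By genericity, no $Y_i$ lies in $\{x=\alpha\}$ with $\alpha\in\mathbb F$. So the components on which $x$ is constant have no points above $\mathbb F^2$, and we discard them. A generic hyperplane section of $Y_p$ has the same degree as $Y_p$, so $\delta_p(Y)\le\sum\delta_p(Y_i)$. By induction, it suffices to treat surfaces.

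For the rest of the section $Y$ is a surface. We write $K=\mathbb K(Y)$, $a=a(Y)$ and $b=b(Y)$. Fix a generic linear form $s$ in $g$, so that $[K:\mathbb K(x,s)]=b$. At any place of $K$ where $x$ is regular, the equation $G=0$ shows that
$$\operatorname{ord}(y)<0\quad\Longrightarrow\quad Q\operatorname{ord}(y)\ge\min_l\operatorname{ord}(g_l).\tag{3}$$

Pull back the hyperplane at infinity of $\mathbb P^d$ to the normalization of $\overline Y$. Write the result as $\sum n_vv$ plus curves on which $x$ is constant. The curves $v$ are exactly the places of $K/\mathbb K(x)$ where some $g_l$ has a pole, and $s$ has a pole of order $n_v$ at $v$. Since $\zeta$ is nef,
$$\sum_vn_v(\xi\cdot v)=b,\qquad\sum_vn_v(\zeta\cdot v)\le a.\tag{4}$$

On each $v$, define
$$\psi_v(t)=\sum_l(g_l/s)|_v\,t^l,\qquad w_v=\psi_v(x^Q)-\psi_v(x)\in\mathbb K(v).$$
Let $\chi_v$ be the characteristic polynomial of $w_v$ for the extension $\mathbb K(v)/\mathbb K(x)$. Put $\Phi(t)=\prod_v\chi_v(t)^{n_v}$, which is monic of degree $b$.

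Let $\chi(t)$ be the characteristic polynomial of $y$ for $K/\mathbb K(x,s)$. By (3), $y$ is integral over $\mathbb K(x)[s]$, so $\chi\in\mathbb K(x)[s,t]$. Let $\kappa\in\mathbb K[x]$ be the least common denominator of its coefficients, and write
$$\kappa\chi=\sum_is^i\,\mathcal N_i(x,t),\qquad\mathcal N_i\in\mathbb K[x,t].$$

**Lemma 3.2.** *We have $\deg_t\mathcal N_i\le b-Qi$. If $\kappa_i(x)$ is the coefficient of $t^{b-Qi}$ in $\mathcal N_i$, then*
$$\sum_i\kappa_i^Q\,t^{b-Qi}=\kappa^Q\,\Phi(t).$$

*Proof.* By (3), at each $v$ the function $y^Q/s$ is regular and $y/s$ vanishes. So by $G=0$, the value of $y^Q/s$ on $v$ is $w_v$. The $v$ are all the places above $s=\infty$, and their ramification indices are the $n_v$. Therefore the characteristic polynomial of $y^Q/s$ is regular at $s=\infty$, and its value there is $\Phi$.

On the other hand, write $\chi=\sum_m\sigma_m(x,s)t^{b-m}$. Since $Q$ is a power of the characteristic, the characteristic polynomial of $y^Q/s$ equals $\sum_m\sigma_m^Qs^{-m}t^{b-m}$. Hence $Q\deg_s\sigma_m\le m$, and evaluating at $s=\infty$ gives the identity. ∎

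For $\alpha\in\mathbb F$, let $\operatorname{ord}_\alpha$ be the order at $x=\alpha$, extended to an algebraic closure of the completion.

**Lemma 3.3.** *We have $Q\sum_{\alpha\in\mathbb F}\operatorname{ord}_\alpha\kappa\le a$. Moreover, each $\mathcal N_i$ vanishes to order at least $\delta_p(Y)$ at each $p\in\mathbb F^2$.*

*Proof.* We now view $K$ as the function field of a curve over $\mathbb K(s)$. Fix $\alpha\in\mathbb F$ and put $u=x-\alpha$. Over $\mathbb K(s)((u))$ we have a factorization $\chi=\prod_z\chi_z$, where $z$ runs over the places at which $u$ vanishes. Here $\chi_z$ is the local characteristic polynomial of $y$. It has degree $e_z\deg z$, where $e_z=\operatorname{ord}_z(u)$, and all its roots have order $\operatorname{ord}_z(y)/e_z$.

The polynomial $\kappa\chi$ is not divisible by $u$. So Gauss's lemma gives
$$\operatorname{ord}_\alpha\kappa=\sum_z\deg z\cdot\max(0,-\operatorname{ord}_zy).$$
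By (3), $Q\sum_\alpha\operatorname{ord}_\alpha\kappa$ is at most the degree of the polar divisor of a second generic linear form in $g$. By (1), this degree is $a$.

Now let $p=(\alpha,\beta)$, and suppose that $y$ takes the value $\beta$ at $z$. Every root of $\chi_z$ differs from $\beta$ by an element of order at least $1/e_z$. So the coefficient of $(t-\beta)^{e_z\deg z-m}$ in $\chi_z$ has order at least $m/e_z$. It follows that $\chi_z\in(u,t-\beta)^{\deg z}$.

Each component $Z$ of $Y_p$ is a curve on which $s$ has degree $\deg Z$. A curve above it in the normalization of $Y$ is a place $z$ of the kind just considered, with $\deg z\ge\deg Z$. Distinct components give distinct places. By Gauss's lemma again, $\kappa\chi\in(u,t-\beta)^{\delta_p(Y)}$ over $\mathbb K(s)$. Comparing powers of $s$ completes the proof. ∎

**Lemma 3.4.** *Let $m_\alpha$ be the number of roots $w$ of $\Phi$, counted with multiplicity, with $\operatorname{ord}_\alpha w\ge d+\gamma$. Then $\sum_{\alpha\in\mathbb F}m_\alpha\le(a+db)/\gamma$.*

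*Proof.* Fix $v$, and write $\psi_v(x+U)-\psi_v(x)=\sum_{i=1}^d\psi_iU^i$ with $\psi_i\in\mathbb K(v)$. Then
$$w_v=\sum_{i=1}^d\psi_i\,(x^Q-x)^i.$$
Since $\psi_v(t)$ is nonconstant in $t$, there is a least $i_0$ with $\psi_{i_0}\ne0$. The function $\psi_{i_0}$ is linear in the $g_l/s$, with coefficients of degree less than $d$ in $x$. So it has at most $\zeta\cdot v+d\,(\xi\cdot v)$ zeros on the normalization of $v$.

Let $z$ be a point of this normalization above some $\alpha\in\mathbb F$, with ramification index $e_z$. It accounts for $e_z$ roots of $\chi_v$, each of order $\operatorname{ord}_z(w_v)/e_z$. There are only finitely many such points, so by the genericity of $s$ all the $\psi_i$ are regular at $z$. Also, $\operatorname{ord}_z(x^Q-x)=e_z$.

If $\operatorname{ord}_z\psi_{i_0}<\gamma e_z$, then the term $i=i_0$ has strictly the smallest order in the sum above, and so $\operatorname{ord}_zw_v<(d+\gamma)e_z$. Thus every $z$ whose roots are counted is a zero of $\psi_{i_0}$ of order at least $\gamma e_z$. Over all $\alpha$, the polynomial $\chi_v$ therefore contributes at most $(\zeta\cdot v+d\,(\xi\cdot v))/\gamma$ roots. Multiply by $n_v$, sum over $v$, and apply (4). ∎

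*Proof of Proposition 3.1.* Fix $\alpha\in\mathbb F$. Up to sign, the coefficient of $t^{m_\alpha}$ in $\Phi$ is the sum of all products of $b-m_\alpha$ roots. The product of the roots of order less than $d+\gamma$ is the unique term of least order. So this coefficient is nonzero, and its order is at most $(d+\gamma)b$. By Lemma 3.2, there is an $i$ with $m_\alpha=b-Qi$ and
$$\operatorname{ord}_\alpha\kappa_i\le\operatorname{ord}_\alpha\kappa+(d+\gamma)b/Q.$$

Write $\mathcal N_i=(x-\alpha)^\nu\mathcal N'$ with $\mathcal N'(\alpha,t)\ne0$. Then $\nu\le\operatorname{ord}_\alpha\kappa_i$ and $\deg_t\mathcal N'\le m_\alpha$. By Lemma 3.3,
$$\delta_{(\alpha,\beta)}(Y)\le\nu+\operatorname{ord}_{t=\beta}\mathcal N'(\alpha,t).$$
Let $P_\alpha$ be the set of points of $P$ with first coordinate $\alpha$. Since $|P_\alpha|\le Q$, summing over $P_\alpha$ gives
$$\sum_{p\in P_\alpha}\delta_p(Y)\le(d+\gamma)\frac{|P_\alpha|}{Q}\,b+Q\operatorname{ord}_\alpha\kappa+m_\alpha.$$
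Now sum over $\alpha$ and apply Lemmas 3.3 and 3.4. ∎

## 4 Rich Curves on the Frobenius Hypersurface

In this section we prove the following weak form of Theorem 1.5.

**Proposition 4.1.** *There is $C_1=C_1(k,\varepsilon)$ such that, if $r\ge(d+\varepsilon)\mu>0$, then at most $C_1Q^k/r^d$ polynomials are $r$-rich.*

We may assume that $\varepsilon\le1$ and $r\le Q$. We may also assume that $r\ge8d(d+\varepsilon)/\varepsilon^2$, since for bounded $r$ the claim is trivial. Call $C_f$ *rich* if $f$ is $r$-rich. Set
$$N=\lceil Q/r\rceil,\qquad\theta=\frac{d+3\varepsilon/4}{d+\varepsilon}<1.$$
With $\gamma=\varepsilon/2$, Proposition 3.1 gives
$$\sum_{p\in P}\delta_p(Y)\le\theta r\,b(Y)+\frac4\varepsilon\,a(Y).\tag{5}$$

The next lemma separates the rich curves from any larger variety that contains them and is defined in low degree.

**Lemma 4.2.** *For every $T$ there is $T'=T'(T,k,\varepsilon)$ with the following property. Let $Y\subseteq\Gamma$ be a component of the zero set of a subset of $R_T$. Suppose that $\dim Y\ge2$ and that $Y$ contains a rich curve. Then some $S\in R_{T'}$ vanishes on every rich curve in $Y$, but not on $Y$.*

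*Proof.* Write $\dim Y=j+1\le k$, $a=a(Y)$, $b=b(Y)$ and $T_*=(k+1)T$. For a large integer $A$, put $D=AQ$ and $E=A^2N$.

We first choose the unknowns. Apply Lemma 2.1 with $c$ consisting of $x$ and $j$ generic linear forms in $g$. Multiply the $b$ basis elements by the powers $x^i$ with $i<D$, and by the monomials of degree at most $E$ in the forms. This gives $bD\binom{E+j}{j}$ polynomials that are linearly independent on $Y$. If $a>0$, we can use $j+1$ generic forms instead, and obtain
$$a\binom{E+j+1}{j+1}\ge\frac{aE}{k}\binom{E+j}{j}$$
independent polynomials. Let $V$ be the span of the larger family. Then $V\subseteq R_{A^2+T_*}$, no nonzero element of $V$ vanishes on $Y$, and
$$\dim V\ge\Lambda\binom{E+j}{j},\qquad\text{where }\Lambda=\max(bD,\,aE/k)>0.$$

Put $A'=A+kT_*$. The restriction of any $S\in V$ to a curve $C_f$ has degree less than $A'Q$ in $x$. Let $M=\lceil A'Q/r\rceil$, so that $M\le A'N$ and $rM\le(A'+1)Q$.

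We now impose conditions. For $p=(\alpha,\beta)\in P$, expand
$$S\big(\alpha+u,\ \beta+g(\alpha+u)-g(\alpha),\ g\big)=\sum_lc_{p,l}(g)\,u^l.$$
We require that $c_{p,l}$ vanish on $Y_p$ for all $p\in P$ and all $l<M$. The difference $g(\alpha+u)-g(\alpha)$ is linear in $g$ and divisible by $u$. Hence, for these $l$,
$$\deg c_{p,l}\le E+T_*N+l\le E':=(A^2+2A')N.$$
By (2) and (5), the number of independent linear conditions is at most
$$M\Big(\theta rb+\frac{4a}\varepsilon\Big)\binom{E'+j}{j}\le\Big(\theta\,\frac{A'+1}{A}+\frac{4kA'}{\varepsilon A^2}\Big)\Big(1+\frac{2A'}{A^2}\Big)^{d}\,\Lambda\binom{E+j}{j}.$$
As $A\to\infty$, the factor in front of $\Lambda\binom{E+j}j$ tends to $\theta<1$. So for some $A=A(T,k,\varepsilon)$, a nonzero $S\in V$ satisfies all the conditions.

Let $C_f\subseteq Y$ be rich. If $p=(\alpha,\beta)\in P$ lies on the graph of $f$, then $(f_1,\dots,f_d)\in Y_p$. So $S|_{C_f}$ vanishes to order at least $M$ at $x=\alpha$. In total it has at least $rM\ge A'Q$ zeros, which exceeds its degree. Hence $S|_{C_f}=0$. ∎

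*Proof of Proposition 4.1.* We define constants that depend only on $k$ and $\varepsilon$. Put $W_k=1$. For $e=k,k-1,\dots,2$, choose an integer $T_e>\max(d,C_0/W_e)$, let $T_e'$ be given by Lemma 4.2, and put $W_{e-1}=W_e/(2T'_e)$.

We may assume that a rich curve exists. For a variety $Y\subseteq\Gamma$, let $n(Y)$ be the number of rich curves it contains, and put
$$\rho(Y)=\frac{n(Y)}{W_{\dim Y}\deg_NY}.$$
Since $n(Y)\le Q^k$ and $\deg_NY$ is a positive integer, $\rho$ attains its maximum at some $Y$. We claim that $e=\dim Y$ equals $1$.

Suppose that $e\ge2$. Let $Z\supseteq Y$ be a component of the zero set of $\{S\in R_{T_e}:S|_Y=0\}$. Then $Z\subseteq\Gamma$, because $G\in R_{T_e}$. If $\dim Z>e$, then Lemma 2.2 gives
$$\deg_NZ\le\frac{C_0}{T_e}\deg_NY<W_e\deg_NY.$$
As $W_{\dim Z}\le1$ and $n(Z)\geq n(Y)$, this would give $\rho(Z)>\rho(Y)$. Hence $Z=Y$.

So Lemma 4.2 applies to $Y$ and yields $S\in R_{T'_e}$. The components of $Y\cap\{S=0\}$ have dimension $e-1$ and total degree at most $T'_e\deg_NY$. Together they contain every rich curve of $Y$. One of them, say $Y'$, therefore satisfies
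$$\rho(Y')\ge\frac{W_e}{W_{e-1}T'_e}\,\rho(Y)=2\rho(Y).$$
This contradiction proves the claim.

Thus $Y$ is a single rich curve. It has $\deg_NY\ge Q$, so $\rho\le1/(W_1Q)$ on all subvarieties of $\Gamma$. Since $G\in R_d$, the components of $\Gamma$ have total degree at most $dk(k+1)Q^2N^d$. So there are at most $dk(k+1)QN^d/W_1$ rich curves. Finally, $N\le2Q/r$. ∎

## 5 Applications

We now derive the results stated in the introduction, and then apply them to RS codes and to hashing.

### 5.1 The Upper Bound on Point-Polynomial Incidences

*Proof of the upper bound in Theorem 1.5.* We use random translates, as in [EOT10]. Let $\tau$ be the fraction of $r$-rich polynomials, and put $m=\lfloor r/((d+\varepsilon)\mu)\rfloor\ge1$. Choose $\varphi_1,\dots,\varphi_m\in\mathbb F^k[x]$ independently and uniformly, and let
$$P'=\bigcup_{i=1}^m\{(\alpha,\beta+\varphi_i(\alpha)):(\alpha,\beta)\in P\}.$$

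If $f$ is $r$-rich for $P$, then each $f+\varphi_i$ is $r$-rich for $P'$. So the expected fraction of polynomials that are $r$-rich for $P'$ is at least
$$1-(1-\tau)^m\ge\tfrac12\min(1,m\tau).$$
Since $r\ge(d+\varepsilon)|P'|/Q$, Proposition 4.1 gives $\min(1,m\tau)\le2C_1r^{-d}$.

If $r^d>2C_1$, it follows that $\tau\le2C_1r^{-d}/m\le4C_1(d+\varepsilon)\mu/r^k$. Otherwise, Markov's inequality gives $\tau\le\mu/r\le2C_1\mu/r^k$. ∎

*Proof of Theorem 1.2.* Assume that $L$ and $P$ are nonempty. Put
$$r_1=(\mu Q^k/|L|)^{1/k},\qquad r_2=\max\big((d+\varepsilon)\mu,\ r_1\big),$$
so that $|L|r_1=\mathcal E(L,P)$. By the bound just proved,
$$I(L,P)=\int_0^\infty|\{f\in L:f\text{ is }r\text{-rich}\}|\,dr\le|L|r_2+\int_{r_2}^\infty\frac{C\mu Q^k}{r^k}\,dr.$$
The right-hand side is at most $(d+\varepsilon)\mu|L|+(1+C)|L|r_1$. ∎

### 5.2 The Matching Lower Bounds

*Proof of Theorem 1.3.* (a) Let $\operatorname{tr}:\mathbb F\to\mathbb F_q$ be the trace, and let $B\subseteq\mathbb F_q$ have size $h$. Let $U=\mathbb F_q$ if $r=q$. Otherwise, let $U\subseteq\mathbb F$ be any $\mathbb F_q$-subspace of size $r$.

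For $1\le i<k$, let $U_i$ be the $\mathbb F_q$-span of $\{\alpha^i:\alpha\in U\}$. Then $|U_i|=r$. This is clear if $U=\mathbb F_q$ or $i=1$. In the remaining case $i=2$ and $Q$ is even, so squaring is an automorphism of $\mathbb F$ that preserves $\mathbb F_q$. Define
$$P=U\times\operatorname{tr}^{-1}(B),\qquad L=\{f:\operatorname{tr}(f_0)\in B,\ \operatorname{tr}(f_iU_i)=0\text{ for }1\le i<k\}.$$
Then $|P|=rhQ/q$. Since the trace form is nondegenerate, $|L|=(hQ/q)(Q/r)^{k-1}$.

For $f\in L$ and $\alpha\in U$ we have $\operatorname{tr}f(\alpha)=\operatorname{tr}f_0\in B$. So each $f\in L$ has exactly $r$ incidences. Finally, $|P|Q^{k-1}/|L|=r^k$, which gives $\mathcal E(L,P)=r|L|=I(L,P)$.

(b) Let $B$ be the set of nonzero $d$-th powers in $\mathbb F$, and put
$$P=\mathbb F\times B,\qquad L=\{(\lambda x+\lambda')^d:\lambda\in\mathbb F^*,\ \lambda'\in\mathbb F\}.$$
Then $|P|=|L|=Q(Q-1)/d$. Each $f\in L$ has exactly $Q-1=d|P|/Q$ incidences, whereas $\mathcal E(L,P)=Q^{1-1/k}|L|$. ∎

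*Proof of the lower bound in Theorem 1.5.* Take a power of two $q\geq2$ with $r\le q\le2r$. Apply Theorem 1.3(a) to any finite extension of $\mathbb F_q$, with $h=\lfloor\mu\rfloor$ and with $q$ in the role of $r$. Then $|P|\le\mu Q$, and a fraction at least $h/q^k\ge2^{-k-1}\mu/r^k$ of all polynomials are $r$-rich. ∎

*Proof of Corollary 1.4.* We may assume that $C\ge1$. Consider the examples of Theorem 1.3(a) with $r=q$ and $q/h\ge2C$. For these, the assumed bound forces $Q^{c_1}|P|^{c_2}|L|^{c_3}\ge\mathcal E(L,P)/(2C)$.

Let $Q\to\infty$ along three families of examples:

- $q=Q$ and $h=1$;
- $q=Q$ and $h=\lfloor Q/(2C)\rfloor$;
- $q\ge 2C$ fixed and $h=1$.

The point $(\log_Q|P|,\log_Q|L|)$ tends to $(1,0)$, $(2,1)$ and $(1,k)$, respectively. The quantity $\log_Q\big(Q^{c_1}|P|^{c_2}|L|^{c_3}/\mathcal E(L,P)\big)$ is an affine function of this point, and it is nonnegative at the three limits. So it is nonnegative on the triangle they span. This triangle is exactly the region in the statement. ∎

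**Remark 5.1.** The same examples show where Theorem 1.1 cannot be improved.

Take $Q=q^2$, $r=q$ and $h=1$ in (a), and pass to subsets of $L$. This gives $|P|=Q$ and $I(L,P)=|L|\sqrt{|P|}$ for every $|L|\le Q^{k/2}=Q^{k-1}|P|^{1-k/2}$. So the range in which we improve on Theorem 1.1 cannot be enlarged in general.

Also, Theorem 1.2 has no two-sided version for $k\ge3$. The family $L$ in (b) has no incidences at all with $P'=\mathbb F\times(\mathbb F^*\setminus B)$. Yet $|L||P'|/Q$ and $|L|\sqrt{|P'|}$ both have order $Q^3$, while $\mathcal E(L,P')=O(Q^{3-1/k})$.

### 5.3 An Application to Average-Radius List-Recovery of RS Codes

An $[n,k]$ RS code consists of the vectors $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\mathbb F^k[x]$, where the $\alpha_i\in\mathbb F$ are distinct. Given input lists $S_1,\dots,S_n\subseteq\mathbb F$, the *agreement* of a codeword is the fraction of indices $i$ with $f(\alpha_i)\in S_i$. Average-radius list-recovery asks how many codewords can have a large average agreement.

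**Corollary 5.2.** *Fix $k\ge2$ and $\varepsilon>0$. Consider any $[n,k]$ RS code over any finite field, with input lists of size at most $\ell\geq1$. If a set $L$ of codewords has average agreement at least $\sigma\ge(k-1+\varepsilon)\ell/Q$, then*
$$|L|\le C(k,\varepsilon)\,\frac{\ell}{\sigma^k}\Big(\frac Qn\Big)^{k-1}.$$

*Proof.* Let $P=\{(\alpha_i,\beta):\beta\in S_i\}$, so that $|P|\le n\ell$ and $I(L,P)\ge\sigma n|L|$. Apply Theorem 1.2 with $\varepsilon/2$. Its main term is at most $\frac{d+\varepsilon/2}{d+\varepsilon}\sigma n|L|$. Hence $\sigma n=O\big((n\ell Q^{k-1}/|L|)^{1/k}\big)$, and the result follows. ∎

Both the list size and the threshold are sharp. For $\sigma=1$, Theorem 1.3(a) with $n=r=q$ and $\ell=hQ/q$ gives $|L|=\ell(Q/n)^{k-1}$. At the threshold, Theorem 1.3(b) gives a full-length code with $\ell=(Q-1)/(k-1)$ and $\sigma=(k-1)\ell/Q\geq1/2$, for which $|L|=Q\ell$ rather than $O(\ell)$.

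### 5.4 An Application to Linear Probing

In linear probing, a key is stored in the first free cell at or after its hash value. Five-wise independent hashing gives constant expected time at any fixed load below $1$ [PPR09]. Four-wise independence alone does not guarantee constant expected time [PT16]. Cubic polynomials are only four-wise independent, but Theorem 1.5 applies to them.

**Corollary 5.3.** *Let $\pi:\mathbb F\to\mathbb Z/m\mathbb Z$ have fibers of size at most $\lceil Q/m\rceil$. Store a fixed set of $n$ keys from $\mathbb F$ by linear probing with the hash function $\pi\circ f$, where $f\in\mathbb F^4[x]$ is uniformly random. If $n\lceil Q/m\rceil/Q\le1/2-\varepsilon$, then inserting or searching for any fixed key takes $O_\varepsilon(1)$ probes in expectation.*

*Proof.* Let $x_0$ be the key. Condition on $f(x_0)$, and consider the table that holds the other keys. The cost is at most one more than the length of the maximal run of occupied cells through $\pi(f(x_0))$.

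Let $\lambda\ge\varepsilon^{-2}$, and suppose that this length lies in $[\lambda,(1+\varepsilon)\lambda)$. Then at least $\lambda$ keys hash into the run. The run lies in one of $O(1/\varepsilon)$ fixed intervals of at most $(1+2\varepsilon)\lambda+1$ cells.

The polynomial $(f(x)-f(x_0))/(x-x_0)$ is uniform in $\mathbb F^3[x]$. The number of keys hashing into a given interval is its number of incidences with a fixed point set, which has
$$\mu\le(1/2-\varepsilon)\big((1+2\varepsilon)\lambda+1\big)\le(1/2-\varepsilon^2)\lambda.$$
By Theorem 1.5 with $k=3$, the event therefore has probability $O_\varepsilon(\lambda^{-2})$. Summing $\lambda\cdot\lambda^{-2}$ over the powers $\lambda$ of $1+\varepsilon$ completes the proof. ∎

## References

[AC24] N. Arala and S. Chow. Expansion properties of polynomials over finite fields. Preprint, 2024.

[BCPZZ26] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang and K. Z. Zheng. Algorithmic list decoding of Reed-Solomon codes up to capacity. arXiv:2609.08005.

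[BKR10] E. Ben-Sasson, S. Kopparty and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed-Solomon codes. *IEEE Trans. Inform. Theory* 56, 2010.

[Cha89] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117, 1989.

[CP99] M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.* 8, 1999.

[EOT10] J. Ellenberg, R. Oberlin and T. Tao. The Kakeya set and maximal conjectures for algebraic varieties over finite fields. *Mathematika* 56, 2010.

[GR06] V. Guruswami and A. Rudra. Limits to list decoding Reed-Solomon codes. *IEEE Trans. Inform. Theory* 52, 2006.

[Lew26] M. Lewko. A Szemerédi-Trotter theorem in arbitrary fields. arXiv:2609.27023.

[MMNV25] S. Mattheus, D. Mubayi, J. Nie and J. Verstraëte. Off-diagonal Ramsey numbers for slowly growing hypergraphs. *Random Structures Algorithms*, 2025.

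[MW26] M. Makhul and A. Warren. Point-curve incidences over arbitrary fields. arXiv:2612.28842.

[MX26] C. Miao and R. Xie. The Szemerédi-Trotter estimate in finite field with its applications. arXiv:2609.35190.

[NW15] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A* 134, 2015.

[PPR09] A. Pagh, R. Pagh and M. Ružić. Linear probing with constant independence. *SIAM J. Comput.* 39, 2009.

[PT16] M. Pătraşcu and M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ACM Trans. Algorithms* 12, 2016.

[Som97] M. Sombra. Bounds for the Hilbert function of polynomial ideals and for the degrees in the Nullstellensatz. *J. Pure Appl. Algebra* 117-118, 1997.

[SSS95] J. Schmidt, A. Siegel and A. Srinivasan. Chernoff-Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8, 1995.

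[SV86] K.-O. Stöhr and J. F. Voloch. Weierstrass points and curves over finite fields. *Proc. London Math. Soc.* 52, 1986.

[SYZ25] C. Shangguan, Y. Yang and T. Zhang. Incidence theorems for multivariate polynomials over finite fields. arXiv:2509.17563.

[Tam23] I. Tamo. Points-polynomials incidence theorem with an application to Reed-Solomon codes. arXiv preprint, December 2023.

[Vin11] L. A. Vinh. The Szemerédi-Trotter type theorem and the sum-product estimate in finite fields. *European J. Combin.* 32, 2011.

[Wal20] M. N. Walsh. The polynomial method over varieties. *Invent. Math.* 222, 2020.

[Wie69] H. Wiebe. Über homologische Invarianten lokaler Ringe. *Math. Ann.* 179, 1969.
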